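# Accurate Subgraph Counting under Edge Local Differential Privacy with Small Download Cost Requires Key Agreement

Claude

*Autonomous unpublished manuscript*

## Abstract

Accurate subgraph counting under edge local differential privacy makes every user download a large amount of data, and sampling and hashing have been proposed to shrink it. We prove that a strong reduction requires public-key cryptography, even when privacy is demanded only against an efficient, honest-but-curious server.

Fix the privacy budget and a connected pattern other than a star. Suppose an efficient protocol counts the pattern in bounded-degree graphs on $n$ users, with $B$ downloaded bits per user and error $o(n^{2/3}/(B^{1/3}\log^2 n))$. Then key agreement exists, in the non-uniform, infinitely-often sense. This applies, for example, to error $O(\sqrt n)$ with download $n^{1/2-\Omega(1)}$. Conversely, key agreement gives constant error with $n^c$ communication for every $c>0$, with privacy against the server alone. For this privacy notion the two tasks are therefore equivalent.

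For triangle protocols in which users read only their smaller-indexed neighbors, the error threshold rises to $n/(\sqrt B\log^2 n)$. For $B\le n$, a public-coin mechanism without cryptography matches it up to the logarithmic factor. Both lower bounds hold unconditionally in the random oracle model, so ideal hash functions cannot avoid them.

## 1 Introduction

*Differential privacy* (Dwork et al., 2006) limits what a published result reveals about one record. In its local version, users randomize their own data and need not trust the server. For social networks, the usual notion is *edge local differential privacy* (Qin et al., 2017): each user holds an adjacency list, and the user's messages must hide every single entry of it.

Subgraph counting in this model benefits greatly from interaction. In the two-step mechanism of Imola et al. (2021), users first publish a noisy graph. Each user then combines that graph with its true list. For triangles in bounded-degree graphs, the error is $O(\sqrt n)$. Chen and Peng (2026) recently obtained error $\tilde O(\sqrt n\,d^{k-2})$ for every connected $k$-vertex pattern at maximum degree $d$, together with a nearly matching lower bound.

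The obstacle to using such mechanisms is the download. A user who asks only for the relevant part of the noisy graph reveals who its neighbors are, so the two-step mechanism sends $\Theta(n^2)$ bits to a typical user. Imola et al. (2022) reduce this by sampling. Hillebrand, Suppakitpaisarn and Shibuya (2025) reduce it further with GroupRR, which samples within groups formed by a hash function. In both works, the saving is paid for in variance.

This raises the question of whether better compression, perhaps from stronger hash functions, could keep the accuracy and make the download small. An information-theoretic lower bound would not settle it. A deployed system can use cryptographic hashing and pseudorandom generators, and it needs privacy only against efficient attackers. We therefore ask which cryptographic assumption a small download requires.

### 1.1 Our Contributions

Throughout, the budget $\varepsilon>0$ and the pattern $H$ are fixed. Protocols may use free public coins, polynomially many rounds and polynomially long uploads. *Computationally private* means private against efficient tests on the view of an honest-but-curious server. *Key agreement* is non-uniform and infinitely-often. Section 2 gives the definitions.

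**Theorem 1.** *Let $H$ be a connected graph on $k$ vertices that is not a star. Suppose that, for infinitely many $n$, an efficient computationally $\varepsilon$-edge private protocol counts $H$ in graphs of maximum degree at most $k-1$, with download cost $B$ and error*
$$\alpha=o\!\left(\frac{n^{2/3}}{B^{1/3}\log^2 n}\right).$$
*Then key agreement exists.*

The theorem covers triangles and 4-cycles. Without key agreement, error $n^{1/2+o(1)}$ needs download $n^{1/2-o(1)}$, and polylogarithmic download forces error $\tilde\Omega(n^{2/3})$. Stars must be excluded, because noisy degrees count them with error $O(\sqrt n)$ and no download (Imola et al., 2021).

For this privacy notion, key agreement is exactly the right assumption.

**Theorem 2.** *Let $H$ be as in Theorem 1. Fix constants $d\ge k-1$ and $u,v>0$ with $3u+v<2$. Consider efficient computationally $\varepsilon$-edge private protocols that count $H$ at maximum degree $d$ for infinitely many $n$. The following are equivalent.*

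1. *Some such protocol has error $O(n^u)$ and download cost $O(n^v)$.*
2. *Key agreement exists.*
3. *For every $c>0$, some such protocol has error $O(1)$ and $O(n^c)$ bits of communication per user.*

Call a protocol *one-sided* if each user reads only its neighbors of smaller index. The two-step triangle mechanisms of Imola et al. and GroupRR are one-sided. For this class we locate the threshold up to a factor $\log^2 n$ for all $B\le n$.

**Theorem 3.** *Consider one-sided triangle counting at constant maximum degree $d\ge2$.*

**(a)** *If, for infinitely many $n$, an efficient computationally $\varepsilon$-edge private protocol has download cost $B$ and error $o(n/(\sqrt B\log^2 n))$, then key agreement exists.*

**(b)** *For each integer $1\le B\le n$, there is a two-round, public-coin, $\varepsilon$-edge locally differentially private protocol with download cost $B$, two uploaded bits per user, and error $O(n/\sqrt B)$.*

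**(c)** *Given two-message single-server private information retrieval (PIR) with communication $C(n)$, error $O(\sqrt n)$ is achievable with $O(C(n))$ bits per user. Computational privacy then holds even against a malicious server that controls all other users.*

**Corollary 4.** *Suppose that parties and privacy tests make polynomially many queries to a random oracle, with no other limit on computation. Then no protocol satisfies the hypothesis of Theorem 1 or of Theorem 3(a).*

The proof of Theorem 1 has three steps. Assume that key agreement does not exist.

1. Efficient tests then obey a version of the cut-and-paste identity from communication complexity, because a violation can be distilled into a key (Section 3).
2. Consequently, distinguishing two small graphs planted at a random location is about $\sqrt n$ times harder than distinguishing them when one of their vertices is known (Section 4.1).
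3. With a small download, we can erase the lists of all the unknown vertices, one at a time, almost unnoticed (Section 4.2). What remains does not depend on which of two regular graphs of equal degree was planted.

### 1.2 Related Works

The interactive lower bounds of Eden et al. (2023) and Chen and Peng (2026) concern statistical privacy and do not depend on the download cost. CARGO (Liu et al., 2023) and Trinqet (Sadia and Roy Chowdhury, 2026) count small subgraphs using secure computation. Our question is whether cryptography is necessary.

Computational differential privacy is due to Beimel et al. (2008) and Mironov et al. (2009). The closest earlier results derive key agreement from accurate two-party private protocols for XOR (Haitner et al., 2018) and for inner product (Haitner et al., 2022). The latter work also obtains an equivalence for privacy against an observer of the transcript. Haitner et al. (2025) derive oblivious transfer under the stronger standard notion. These results start from an accuracy that is statistically impossible. In our setting, error $O(\sqrt n)$ is statistically possible, and it is the communication bound that forces cryptography.

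Nontrivial single-server PIR implies oblivious transfer (Di Crescenzo et al., 2000). However, a counting protocol need not let any user retrieve anything. Nor does cutting the graph produce a hard two-party function: both sides know the crossing edges, so the triangle count is a sum of two locally known numbers. Our argument instead combines many two-party partitions of one protocol. We credit the tools that we borrow where they are used.

## 2 Preliminaries

### 2.1 Protocols and Edge Privacy

User $i\in[n]$ holds a list $a_i\subseteq[n]\setminus\{i\}$. A *profile* is a tuple $a=(a_1,\dots,a_n)$. Every graph gives a profile, but a profile need not be symmetric.

Users exchange messages with the server in synchronous rounds, and all parties see the public coins. A protocol is *efficient* if the parties are randomized circuits of size $\mathrm{poly}(n)$. The server's *view* consists of the public coins, its own coins and all messages. We write $P_a$ for the law of this view on profile $a$.

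The *download cost* is at most $B$ if, for each user, the sequence of received messages has a fixed prefix-free encoding whose expected length is at most $B$ on every profile. The *error* at degree $d$ is at most $\alpha$ if, on every graph of maximum degree at most $d$, the server's output is within $\alpha$ of the number of copies of $H$ with probability at least $2/3$. Copies need not be induced. We always take $\alpha,B\ge1$.

An event has *size $s$* if a circuit of size at most $s$ decides it. When a protocol is given only for an infinite set of $n$, "all large $n$" refers to that set.

**Definition 1 (Computational edge privacy).** A protocol is *computationally $\varepsilon$-edge private* if, for every constant $c$ and all large $n$,
$$P_a(E)\le e^\varepsilon P_{a'}(E)+n^{-c}$$
for all events $E$ of size $n^c$ and all profiles $a,a'$ that differ in one entry of one list.

As in Qin et al. (2017) and Hillebrand et al. (2025), one list changes while the others stay fixed. Their edge local differential privacy implies Definition 1.

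More generally, call a protocol with arbitrary user inputs *stable* if this inequality holds, with some constant in place of $e^\varepsilon$, whenever one user's entire input is replaced. All lists in our lower bounds have at most $k-1$ entries. On such lists, a computationally private protocol is stable with constant $e^{2(k-1)\varepsilon}$.

**Conventions.** Put $L=\log n$ and $\eta=n^{-10}$. The symbols $\lesssim$ and $\asymp$ hide constants that may depend on the fixed parameters and on polynomial size bounds. They do not depend on $n$, $B$, $\alpha$ or the profiles.

In every lemma except Lemma 2, $s=s(n)$ is an arbitrary polynomial, and the statement holds for all large $n$. If $s'$ appears, the claim is that a suitable polynomial $s'\ge s$ exists. We nest these lemmas only a constant number of times.

Parties may toss biased coins and sample from finite sets. Circuits can do this to within $2^{-n}$, which affects none of our estimates.

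### 2.2 Key Agreement

**Definition 2.** *Key agreement exists* if there are two-party protocols of size $\mathrm{poly}(\lambda)$ and an infinite set of parameters $\lambda$ on which the following holds. The two output bits agree except with negligible probability, and no polynomial-size circuit family predicts Alice's bit from the transcript with non-negligible advantage.

We use the amplification theorem of Holenstein (2005). Suppose two unbiased output bits agree with probability at least $(1+\theta)/2$. Suppose also that, conditioned on agreement, efficient observers guess them with probability at most $(1+\delta)/2$, where $\theta,\delta$ are constants with $\delta<2\theta/(1+\theta)$. Then key agreement exists. The reduction is black-box and preserves the security parameter.

**Lemma 1.** *Assume key agreement does not exist. If the output bits of a size-$s$ two-party protocol agree with probability at least $0.99$, then a size-$s'$ circuit guesses Alice's bit from the transcript with probability greater than $0.6$.*

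*Proof.* Otherwise there are $n_1<n_2<\cdots$ and protocols of size $s(n_t)$ for which no circuit of size $n_t^t$ succeeds. XOR both outputs with a public random bit to make them unbiased. Holenstein's theorem applies on the set $\{n_t\}$ with $\theta=0.98$ and $\delta=0.22$, a contradiction. ∎

### 2.3 A Distance for Efficient Tests

Let $\mathsf h(P,Q)=\|\sqrt P-\sqrt Q\|_2$ be the Hellinger distance. Total variation distance is at most $\mathsf h$. The square $\mathsf h^2$ is subadditive over products and is at most the Kullback–Leibler divergence. Define
$$D_s(P,Q)=\max_{E\text{ of size }s}\left|\sqrt{P(E)}-\sqrt{Q(E)}\right|.$$
For an event $F$, define $D_s^F$ in the same way with $E\cap F$ in place of $E$.

Both satisfy the triangle inequality. We have $D_s\le\min\{1,\mathsf h\}$, and $|P(E)-Q(E)|\le2D_s(P,Q)$ for events of size $s$. Since $(\sqrt p-\sqrt q)^2$ is jointly convex, so is $D_s^2$. We refer to this as *convexity*.

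The next lemma is a form of the regularity lemma of Trevisan et al. (2009). Its second part uses the fact that threshold tests lose only a logarithmic factor; compare Pensia et al. (2024).

**Lemma 2.** *Let $P_1,\dots,P_M$ be distributions with average $\bar P$, and let $1/\xi\ge2$ be an integer. For every $s$ there are $s'=\mathrm{poly}(s,M,1/\xi)$ and functions $g_1,\dots,g_M$ with values in $[0,M]$ such that:*

1. *$|P_z(E)-\mathbb E_{\bar P}[g_z1_E]|\le\xi$ for all $z$ and all events $E$ of size $s$.*
2. *If $\|w\|_1\le2$ and $|\sum_zw_zP_z(E)|\le\beta\sqrt{\bar P(E)}+\xi$ for all events of size $s'$, then*
$$\Big\|\sum_zw_zg_z\Big\|_{L^2(\bar P)}^2=O\big((\beta^2+\xi M)\log(M/\xi)\big).$$

*Proof.* Let $r_z=dP_z/d\bar P\in[0,M]$, and start with $g=0$. Call an event *admissible* if it has size $s$ or has the form $\{\sum_zw_zg_z>t\}$ for the current $g$ and some real $w,t$. While some $z$ and admissible $E$ satisfy $|\mathbb E_{\bar P}[(r_z-g_z)1_E]|>\xi$, add $\pm\xi1_E$ to $g_z$, with the sign of that expectation, and clip to $[0,M]$.

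The potential $\sum_z\|r_z-g_z\|^2$ starts at most $M^2$ and falls by at least $\xi^2$ per step. Thus there are at most $M^2/\xi^2$ steps, and part 1 holds at the end.

The values of $g$ are multiples of $\xi$, and every linear threshold function of their bits has a polynomial-size circuit. Each step therefore adds $s+\mathrm{poly}(M,\log(1/\xi))$ gates to a circuit for $g$. Hence all events admissible at the end have size $s'$.

For part 2, put $f=\sum_zw_zg_z$, so $|f|\le2M$. For $0<t\le2M$, let $q=\bar P(f>t)$. Then
$$tq\le\mathbb E_{\bar P}[f1_{f>t}]\le\beta\sqrt q+3\xi,$$
which gives $t^2q\le4\beta^2+12\xi M$. The same holds for $-f$. Summing over $t=\xi,2\xi,4\xi,\dots$ proves the claim, since the region $|f|\le\xi$ contributes at most $\xi^2$. ∎

The following consequence is close to a theorem of Marcussen et al. (2025).

**Lemma 3.** *For $N\le s$, a size-$s$ circuit distinguishes $(P\otimes Q)^{\otimes N}$ from $(Q\otimes P)^{\otimes N}$ with advantage at most $O(\sqrt{NL}\,D_{s'}(P,Q))+o(1)$.*

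*Proof.* Apply Lemma 2 to $P,Q$ with $\xi=1/(ns)$, and put $f=(g_1-g_2)/2\in[-1,1]$. For events of size $s'$ we have $|P(E)-Q(E)|\le2D_{s'}(P,Q)\sqrt{\bar P(E)}$. Hence $\|f\|^2\lesssim L(D_{s'}(P,Q)^2+\xi)$.

The measures $(1+f)\bar P$ and $(1-f)\bar P$ agree with $P$ and $Q$, respectively, to within $\xi$ on events of size $s$. Their squared Hellinger distance is at most $2\|f\|^2$. Normalizing them changes each by $O(\xi)$ in both total variation and Hellinger distance.

Replace the $2N$ coordinates by these normalized measures, one at a time, hard-wiring the other coordinates. This changes the advantage by $O(N\xi)$. Subadditivity of $\mathsf h^2$ finishes the proof, as $NL\xi=o(1)$. ∎

## 3 Our Reduction: Cut-and-Paste for Efficient Tests

Consider a two-party protocol of size $s$ in which Alice holds a bit $x$ and Bob holds a bit $y$. Let $P_{xy}$ be the law of the transcript, including public coins. The cut-and-paste identity of Bar-Yossef et al. (2004) states that $\mathsf h(P_{00},P_{11})=\mathsf h(P_{01},P_{10})$. For efficient tests, encryption can destroy this identity. We show that it approximately survives if key agreement does not exist, **which we assume throughout this section**.

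### 3.1 Distilling a Key

The protocol in the next proof adapts advantage distillation (Maurer, 1993).

**Lemma 4.** *Let $F$ be an event of size $s$, and put $p_{xy}=P_{xy}(F)$. Then*
$$\sqrt{p_{00}p_{11}}-\sqrt{p_{01}p_{10}}\ \lesssim\ L\,D^F_{s'}(P_{00},P_{11})^2+\eta .$$

*Proof.* Put $q=\sqrt{p_{00}p_{11}}$, and write the left side as $\delta q$. We may assume $\delta q>\eta$, so $\delta,q\in(\eta,1]$. Let $N$ be a power of two in $[3/\delta,6/\delta)$. Let $Q_{xy}$ be $P_{xy}$ conditioned on $F$, and write $\bar x=1-x$. The parties produce *samples* recursively.

- **Level 0.** They choose private uniform bits $x,y$ and run the protocol independently on $(x,y)$ and $(\bar x,\bar y)$. If both transcripts lie in $F$, they keep the bits and the two transcripts. Otherwise they start again.
- **Level $\ell+1$.** They produce two level-$\ell$ samples, with bits $(x,y)$ and $(x',y')$, and announce $x\oplus x'$ and $y\oplus y'$. If both are zero, they keep $(x,y)$ and the kept transcripts of both samples. Otherwise they start again.

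A level-$\ell$ sample has three properties.

1. The probability of $(x,y)$ is proportional to $(p_{xy}p_{\bar x\bar y})^{2^\ell}$.
2. Given $(x,y)$, the kept transcripts have law $(Q_{xy}\otimes Q_{\bar x\bar y})^{\otimes2^\ell}$.
3. The record of failed attempts, including their number and positions, is independent of the kept bits and transcripts.

These follow by induction. In rejection sampling, the failed attempts are independent of the successful one. Moreover, success at a positive level depends only on the bits.

An attempt at level 0 succeeds with probability at least $q^2/2$. At a positive level, the success probability is a collision probability on four values, so it is at least $1/4$. A sample of level $\log_2N$ thus uses at most $2N^3/\eta^2$ level-0 attempts in expectation.

The parties produce one such sample and output $x$ and $y$. They abort after $2000N^3/\eta^2$ attempts, which happens with probability at most $0.001$. This protocol has polynomial size. Without the abort,
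$$\Pr[x\ne y]\le(1-\delta)^{2N}\le e^{-6}<0.003 .$$

Lemma 1 now gives a polynomial-size circuit that guesses $x$ with probability greater than $0.6$. Count aborted runs as failures and condition on $x=y$. The success probability still exceeds $0.59$, and $x$ is uniform.

By property 3, we can fix the record of failed attempts. We obtain a circuit that distinguishes $(Q_{00}\otimes Q_{11})^{\otimes N}$ from $(Q_{11}\otimes Q_{00})^{\otimes N}$ with advantage at least $0.18$. By Lemma 3,
$$\delta\lesssim 1/N\lesssim L\,D_{s'}(Q_{00},Q_{11})^2. \tag{1}$$

By symmetry, assume $p_{00}\ge p_{11}$, so $p_{00}\ge q$. For an event $E$ of size $s'$, put $u=P_{00}(E\cap F)$ and $v=P_{11}(E\cap F)\le p_{11}$. Then
$$\left|\sqrt{\frac u{p_{00}}}-\sqrt{\frac v{p_{11}}}\right|
\le\frac{|\sqrt u-\sqrt v|+\sqrt{p_{00}}-\sqrt{p_{11}}}{\sqrt{p_{00}}}
\le\frac{2D^F_{s'}(P_{00},P_{11})}{\sqrt q}.$$
Substitute this into (1) and multiply by $q$. ∎

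### 3.2 Two Consequences

**Lemma 5.** $D_s(P_{00},P_{11})^2\lesssim L\,D_{s'}(P_{01},P_{10})^2+\eta$.

*Proof.* Fix $F$ of size $s$, put $p_{xy}=P_{xy}(F)$, and define
$$J(u,v)=(\sqrt u-\sqrt v)^2+(\sqrt{1-u}-\sqrt{1-v})^2=2-2\sqrt{uv}-2\sqrt{(1-u)(1-v)}.$$
Negate Bob's input, apply Lemma 4 to $F$ and to its complement, and add the results. After enlarging $s'$, this gives
$$J(p_{00},p_{11})-J(p_{01},p_{10})\lesssim L\,D_{s'}(P_{01},P_{10})^2+\eta .$$
Finally, $J(p_{01},p_{10})\le2D_{s'}(P_{01},P_{10})^2$. ∎

The second consequence says that a private input of Alice cannot make Bob's input much more visible.

**Lemma 6.** *Let $K\ge1$ be a constant. Suppose that $P_{xy}(E)\le KP_{\bar xy}(E)+\eta$ for all $x,y$ and all events $E$ of size $s'$. Then*
$$D_s(P_{10},P_{11})\lesssim L\big(D_{s'}(P_{00},P_{01})+\sqrt\eta\big).$$

*Proof.* Put $\gamma=D_{s'}(P_{00},P_{01})+\sqrt\eta$. Fix $F$ of size $s$, and let $p_{xy}=P_{xy}(F)$ and $q=p_{00}$. If $q\le4K\gamma^2$, all four probabilities are $O(\gamma^2)$ and we are done. Otherwise,
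$$p_{01}\asymp p_{10}\asymp q,\qquad p_{11}\lesssim q,\qquad |p_{01}-q|\lesssim\gamma\sqrt q .$$

Put $\pi=\gamma/\sqrt q<1/2$. Modify the protocol so that Alice, on input 1, uses 1 with probability $\pi$ and uses 0 otherwise. The new laws are $P'_{1y}=(1-\pi)P_{0y}+\pi P_{1y}$. Put $p'_{1y}=P'_{1y}(F)$. Let $s_1$ be the polynomial that Lemma 4 gives for this protocol, and take $s'>s_1+s$.

For $E$ of size $s_1$, put $u=P_{0y}(E\cap F)\lesssim q$ and $u'=P'_{1y}(E\cap F)$. By hypothesis, $|u'-u|\le\pi(Ku+\eta)$. If $u\ge\eta$, then $|\sqrt{u'}-\sqrt u|\lesssim\pi\sqrt u\lesssim\gamma$. If $u<\eta$, both roots are $O(\gamma)$. The triangle inequality therefore gives
$$D^F_{s_1}(P_{00},P'_{11})\lesssim\gamma,\qquad D^F_{s_1}(P_{01},P'_{10})\lesssim\gamma .$$

Apply Lemma 4 with and without Bob's input negated. We get $|\sqrt{p_{00}p'_{11}}-\sqrt{p_{01}p'_{10}}|\lesssim L\gamma^2$. The sum of the two roots is $O(q)$, so
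$$\pi\,|p_{00}p_{11}-p_{01}p_{10}|=|p_{00}p'_{11}-p_{01}p'_{10}|\lesssim L\gamma^2q .$$
It follows that
$$q\,|p_{11}-p_{10}|\le|p_{00}p_{11}-p_{01}p_{10}|+p_{10}|p_{01}-q|\lesssim L\gamma q^{3/2}.$$
Since $p_{10}\asymp q$, we conclude that $|\sqrt{p_{11}}-\sqrt{p_{10}}|\lesssim L\gamma$. ∎

## 4 Theoretical Analysis of the Download Cost

In Sections 4.1–4.3, we continue to assume that key agreement does not exist.

### 4.1 Changes at a Random Location

Consider any efficient stable protocol. Let $m$ be a constant, let $U$ be a set of at least $n/8$ users, and let $\Phi$ be the set of $m$-tuples of distinct users of $U$. Fix a profile $a$. For each $\phi\in\Phi$ and $b\in\{0,1\}$, fix a profile $a^{\phi,b}$ that agrees with $a$ outside $\phi$. For uniform $\phi$, define
$$Q^b=\mathbb E_\phi[P_{a^{\phi,b}}],\qquad Q_i^b=\mathbb E_\phi[P_{a^{\phi,b}}\mid i\in\phi].$$

**Lemma 7.** *With $\gamma=\max_{i\in U}D_{s'}(Q_i^0,Q_i^1)$,*
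$$D_s(Q^0,Q^1)\lesssim\frac L{\sqrt n}\left(\gamma+\frac1n\right).$$

*Proof.* For a signed measure $\nu$, define the seminorm
$$\|\nu\|_s=\max_{E\text{ of size }s}\frac{|\nu(E)|}{\sqrt{P_a(E)+\eta}}.$$
Every law $P$ in this proof is a mixture over profiles that differ from $a$ at no more than $2m$ users. Stability gives $P(E)+\eta\asymp P_a(E)+\eta$ for events of polynomial size. For two such laws and any polynomial size bound, we thus have
$$\|P-Q\|_s\lesssim D_s(P,Q)\lesssim\|P-Q\|_s+\sqrt\eta . \tag{2}$$

*Splitting the users.* Put $\kappa=n^{-2}$. For $\sigma\in\{\pm1\}^U$, let $\chi^\pm_\sigma(\phi)$ indicate that all users of $\phi$ have sign $\pm1$.

Define a two-party protocol as follows. Alice simulates the users of sign $+1$, and Bob simulates the server and all other users. Users start with their inputs from $a$. With probability $\kappa$, Alice draws a uniform $\phi$; if $\chi^+_\sigma(\phi)=1$, she gives its users their inputs from $a^{\phi,x}$. Bob independently does the same with $\chi^-_\sigma$ and $y$. The parties run the protocol and publish the server's view. Call its law $P^\sigma_{xy}$.

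Put $\nu_\phi=P_{a^{\phi,1}}-P_{a^{\phi,0}}$. Expanding in $\kappa$ gives
$$\begin{aligned}
P^\sigma_{11}-P^\sigma_{00}&=\kappa\,\mathbb E_\phi[(\chi^+_\sigma+\chi^-_\sigma)\nu_\phi]+O(\kappa^2),\\
P^\sigma_{10}-P^\sigma_{01}&=\kappa\,\mu_\sigma+O(\kappa^2),\qquad\text{where }\mu_\sigma=\mathbb E_\phi[(\chi^+_\sigma-\chi^-_\sigma)\nu_\phi].
\end{aligned}$$
The remainders are measured in the seminorm. Each is $\kappa^2$ times a signed combination, of bounded total weight, of laws whose seminorm is $O(1)$.

Averaged over uniform $\sigma$, the main term of the first line is $\kappa2^{1-m}(Q^1-Q^0)$. Apply Lemma 5 for each $\sigma$, use (2) and $\sqrt\eta\le\kappa^2$, and divide by $\kappa$. For some polynomial $s_1$,
$$\|Q^1-Q^0\|_s\lesssim\sqrt L\,\big(\mathbb E_\sigma\|\mu_\sigma\|_{s_1}+n^{-2}\big). \tag{3}$$

*Averaging over the split.* For $S\subseteq U$ with $|S|\le m$, put
$$\sigma_S=\prod_{i\in S}\sigma_i,\qquad\theta_S=\Pr[S\subseteq\phi]=O(n^{-|S|}),\qquad\nu_S=\mathbb E[\nu_\phi\mid S\subseteq\phi].$$
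Since $\chi^\pm_\sigma(\phi)=\prod_{i\in\phi}(1\pm\sigma_i)/2$,
$$\mu_\sigma=2^{1-m}\sum_{|S|\le m,\ |S|\text{ odd}}\sigma_S\,\theta_S\,\nu_S .$$

Apply Lemma 2 to the $M=2|\Phi|$ laws $P_{a^{\phi,b}}$, with size $s_1$ and $\xi=\eta/M$. This determines $s'$. Let $f_S$ and $f_\sigma$ be the combinations of the functions $g_z$ that correspond to $\nu_S$ and $\mu_\sigma$. Part 1 and the Cauchy–Schwarz inequality give
$$\|\mu_\sigma\|_{s_1}\lesssim\|f_\sigma\|_{L^2(\bar P)}+\sqrt\eta .$$

For an event $E$ of size $s'$, stability gives
$$|\nu_{\{i\}}(E)|\le\gamma\Big(\sqrt{Q^0_i(E)}+\sqrt{Q^1_i(E)}\Big)\le O(\gamma)\sqrt{\bar P(E)}+\xi .$$
The same bound holds for every $\nu_S$ with 1 in place of $\gamma$. Part 2 then yields $\|f_{\{i\}}\|^2\lesssim L(\gamma^2+\eta)$ and $\|f_S\|^2\lesssim L$. By orthogonality of the characters $\sigma_S$,
$$\mathbb E_\sigma\|f_\sigma\|^2\le\sum_{|S|\text{ odd}}\theta_S^2\|f_S\|^2\lesssim L\left(\frac{\gamma^2}n+\frac1{n^3}\right).$$
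Substituting into (3) and using (2) proves the lemma. ∎

### 4.2 The Effect of a Small Download

Fix an efficient computationally private protocol with download cost $B$. All lists below have bounded length.

Let $W$ be a set of $O(1)$ users, and let $R$ be an index set with $n/8\le|R|\le n$. Let $X\in\{0,1\}^R$ have independent coordinates, each equal to 1 with probability $\rho\in(0,1/2]$. Suppose the lists outside $W$ are computed from $X$ by a polynomial-size circuit. For each $j\in R$, fix a tuple $w^j$ of lists for $W$.

Let $V^{j,y}$ be the joint law of $X$ and the server's view when $W$ holds $w^j$ and $X$ is conditioned on $X_j=y$. Below, $\mathbb E_j$ is the uniform average over $R$.

**Lemma 8.** $D_s(\mathbb E_jV^{j,0},\ \mathbb E_jV^{j,1})\lesssim L\sqrt{B/(\rho n)}$.

*Proof.* Fix an event $E$ of size $s$. For each $j$, consider the following two-party protocol. Alice simulates $W$, with empty lists if $x=0$ and with $w^j$ if $x=1$. Bob samples $X$ conditioned on $X_j=y$ and simulates everyone else, including the server. At the end, Bob announces whether $E$ occurred. The transcript contains only the public coins, the messages to and from $W$, and this last bit.

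For fixed $X$, the transcript is an efficient function of the server's view. Stability therefore gives the hypothesis of Lemma 6.

Let $Y$ be the transcript when $x=0$ and $X$ is not conditioned. This random variable does not depend on $j$. Let $h_j$ be the Hellinger distance between the laws of $Y$ given $X_j=0$ and given $X_j=1$. By Lemma 6,
$$\left|\sqrt{V^{j,0}(E)}-\sqrt{V^{j,1}(E)}\right|\lesssim L(h_j+\sqrt\eta). \tag{4}$$

The public coins and the coins of $W$ are independent of $X$. Given these coins, $Y$ is determined by the downloads of $W$ and the last bit. Hence $I(X;Y)\lesssim B$. Since the coordinates of $X$ are independent, $\sum_jI(X_j;Y)\le I(X;Y)$.

Now $I(X_j;Y)$ is the average, with weights $\rho$ and $1-\rho$, of the divergences of the two conditional laws from the law of $Y$. Bounding each divergence below by $\mathsf h^2$ and using the triangle inequality gives $I(X_j;Y)\ge\rho h_j^2/2$. Thus $\mathbb E_jh_j^2\lesssim B/(\rho n)$. Square (4), average over $j$, and use convexity. ∎

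Lemma 8 needs independent bits, whereas in a graph each edge is known to both endpoints. We create independent bits by altering the lists of a few random users. Lemma 7 shows that this is hard to notice.

Let $W$ be as above, and now let $R$ be a set of at least $n/4$ users disjoint from $W$. Fix a profile $a$. For each $j\in R$, fix lists $w^j$ for $W$ and an alternative list $a'_j$ for user $j$. Let $c^{j,0}$ be $a$ with the lists of $W$ replaced by $w^j$. Let $c^{j,1}$ be $c^{j,0}$ with $a_j$ also replaced by $a'_j$.

**Lemma 9.** $D_s(\mathbb E_jP_{c^{j,0}},\ \mathbb E_jP_{c^{j,1}})\lesssim L\,B^{1/3}n^{-1/6}$.

*Proof.* We may assume $B\le\sqrt n$, since otherwise the bound is trivial. Put $\tau=(Bn)^{1/3}\le\sqrt n$.

Fix $j$ and $y$. Starting from $c^{j,y}$, repeatedly draw a uniform user from $R\setminus\{j\}$ and give that user its alternative list. Apply Lemma 7 to the current profile, with $m=1$ and $\gamma\le1$. By convexity, one draw moves the law of the view by $O(L/\sqrt n)$ in $D_s$. Hence $t$ draws move it by $O(tL/\sqrt n)$.

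Let $t$ be Poisson with mean $\tau(|R|-1)/n$. Then $\mathbb Et^2\lesssim\tau^2$, so by convexity the law moves by $O(\tau L/\sqrt n)$. Each user of $R\setminus\{j\}$ is now altered independently, with probability $\rho=1-e^{-\tau/n}\asymp\tau/n$.

The resulting law is the view marginal of $V^{j,y}$, where $X$ indicates the altered users. Lemma 8, convexity and the triangle inequality bound the required distance by
$$O\!\left(L\Big(\frac\tau{\sqrt n}+\sqrt{\frac B\tau}\Big)\right)=O(L\,B^{1/3}n^{-1/6}).\qquad∎$$

### 4.3 Key Agreement Is Necessary

*Proof of Theorem 1.* We assume that key agreement does not exist and show that $\alpha\gtrsim n^{2/3}/(B^{1/3}L^2)$.

*Two regular graphs.* We first find $r$-regular graphs $G_0,G_1$ on the same vertex set $[m]$, with $r\le k-1$, such that only $G_1$ contains $H$.

- Suppose some vertex of $H$ is adjacent to all others. Since $H$ is not a star, it contains a triangle. Take $K_{k-1,k-1}$ and $K_k$.
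- Otherwise $H$ has maximum degree at most $k-2$. Take $K_{k-1}$ and a $(k-2)$-regular graph containing $H$. To build the latter, start from $H$, and repeatedly double the graph and join each vertex of deficient degree to its twin.

In both cases, take disjoint copies to equalize the numbers of vertices. Since $H$ is connected, disjoint copies of $G_0$ contain no copy of $H$.

*Isolating one copy.* Put $T=\lfloor2\alpha\rfloor+1$. If $Tm>n/2$, then $\alpha\gtrsim n$ and we are done. Otherwise choose $T$ disjoint $m$-tuples of users uniformly at random. Place $G_1$ on the first $t$ tuples and $G_0$ on the others, and leave all remaining users isolated.

The event $E$ that the output exceeds $\alpha$ has probability at most $1/3$ at $t=0$ and at least $2/3$ at $t=T$. Some step therefore changes its probability by at least $1/(3T)$. Fix the other $T-1$ tuples so that this remains true.

Let $a$ be the profile of the fixed copies, and let $U$ be the set of at least $n/2$ users they leave uncovered. Let $a^{\phi,b}$ add $G_b$ on $\phi$. In the notation of Lemma 7,
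$$D_s(Q^0,Q^1)\ge\frac1{6T} \tag{5}$$
for a polynomial $s$ large enough to decide $E$.

*Erasing lists.* Fix $i\in U$, $b$, and the position of $i$ in $\phi$. Go through the other $m-1$ positions in order. At each position, replace the list of the user there by the empty list. That user's name stays in the lists of the others.

Consider one replacement, and condition on all entries of $\phi$ except the affected user $j$. Let $W$ be the set of those $m-1$ entries. Then $j$ is uniform in $R=U\setminus W$, and the lists of $W$ are determined by $j$. This is the setting of Lemma 9. By convexity, the replacement moves the law of the view by $O(LB^{1/3}n^{-1/6})$ in $D_{s'}$, where $s'$ comes from Lemma 7.

After all the replacements, user $i$ holds a uniform $r$-subset of $U\setminus\{i\}$, and all other lists in $U$ are empty. This distribution does not depend on $b$. Hence
$$D_{s'}(Q_i^0,Q_i^1)\lesssim LB^{1/3}n^{-1/6}\qquad\text{for every }i\in U.$$
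Lemma 7 and (5) give $1/T\lesssim L^2B^{1/3}n^{-2/3}$. Since $T\le3\alpha$, the theorem follows. ∎

### 4.4 Key Agreement Is Sufficient

The converse uses a standard method of oblivious graph computation by sorting; see, for example, Nayak et al. (2015).

*Proof of Theorem 2.* Statement 3 implies statement 1, and statement 1 implies statement 2 by Theorem 1. Assume statement 2. Let $\lambda$ range over the parameters on which key agreement is secure, and put $n=\lambda^t$ for a large constant integer $t$.

Each user keeps the first $d$ entries of its list. Let $G(a)$ be the graph of pairs that keep each other. It has maximum degree at most $d$, and changing one list changes only edges at that user. The number of copies of $H$ in $G(a)$ therefore has sensitivity at most a constant $\Delta$.

Users can exchange messages along the edges of $G(a)$ with a fixed communication pattern:

1. Each user fills $d$ slots with records of equal length, using dummies if needed. A record contains an unordered pair, its slot number and a payload.
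2. The users sort the records by pair using the network of Batcher (1968), which has depth $O(\log^2n)$. Each wire is hosted by a fixed user.
3. The two records of an edge are now adjacent. All adjacent positions compare their records, and matching records swap payloads.
4. A second sort, by slot number, returns the records to their owners.

After $k$ such exchanges with payloads of $O(\log n)$ bits, each user knows every copy of $H$ that contains it. It counts the copies in which it has the smallest index. The counts are added along a fixed binary tree. The root adds integer noise $Z$ with $\Pr[Z=z]\propto e^{-\varepsilon|z|/\Delta}$ and sends the result to the server. This result is $\varepsilon$-differentially private and has error $O(1)$.

Each user sends and receives $O(\log^3n)$ bits, in a pattern independent of the profile. Mask each user-to-user bit with a fresh key, and let the server relay both the key agreement and the masked bit. By a hybrid argument, the server's view is indistinguishable from one generated from the final result alone. This gives Definition 1. The cost per user is $\mathrm{poly}(\lambda)\log^3n$, which is $O(n^c)$ for large $t$. ∎

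This protocol does not hide the lists from other users. The lower bound of Theorem 1 also applies to stronger privacy notions, but we claim the equivalence only for Definition 1.

## 5 Use Case: Triangle Counting

### 5.1 The Lower Bound for One-Sided Protocols

In a one-sided protocol, the input graph itself can supply the independent bits for Lemma 8. This avoids the loss in Lemma 9.

*Proof of Theorem 3(a).* Assume that key agreement does not exist. For $j\le\lfloor n/4\rfloor$, call $\{2j-1,2j\}$ *pair $j$*. Join its two users by an edge if an independent uniform bit $X_j$ equals 1. Call the users above $n/2$ *pointers*. A pointer *attaches* to a pair by becoming adjacent to both of its users. Since the protocol is one-sided, attaching changes only the input read by the pointer.

Put $T=\lceil10\alpha\rceil+100$. We may assume $T\le n/10$, since otherwise $\alpha\gtrsim n$. Match $T$ distinct random pointers to $T$ distinct random pairs. A pointer in *mode $b$* attaches to its pair $j$ exactly when $X_j=b$. The resulting graph has maximum degree at most two.

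If all modes are 0, there are no triangles. If all modes are 1, the number of triangles is $\mathrm{Bin}(T,1/2)$, which exceeds $2\alpha$ with probability at least $0.9$. The probability that the output exceeds $\alpha$ thus rises from at most $1/3$ to at least $0.6$. Some single change of mode raises it by at least $1/(4T)$. Fix the other $T-1$ pointers, their pairs and the bits of those pairs so that this remains true. Let $U$ and $R$ be the sets of remaining pointers and pairs. Both have size at least $n/8$.

Define an auxiliary protocol in which $X\in\{0,1\}^R$ is part of the public coins and each user of $U$ has an input in $\{\bot,0,1\}$. On input $\bot$, the user runs the original protocol with the empty list. On input $b$, it privately draws $j\in R$ and attaches to pair $j$ exactly when $X_j=b$. Conditioning on $X$ and on the draws shows that this protocol is stable.

Apply Lemma 7 with $m=1$ and the all-$\bot$ profile, where $a^{i,b}$ gives user $i$ the input $b$. We obtain
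$$\frac1T\lesssim\frac L{\sqrt n}\left(\max_iD_{s'}(Q_i^0,Q_i^1)+\frac1n\right).$$

Now fix $i$, and use Lemma 8 for the original protocol with $W=\{i\}$ and $\rho=1/2$. Write $V^{j,y}$ for the laws with $w^j=\{2j-1,2j\}$, and $\hat V^{j,y}$ for those with $w^j=\emptyset$. Then
$$Q_i^b=\tfrac12\,\mathbb E_jV^{j,b}+\tfrac12\,\mathbb E_j\hat V^{j,1-b}.$$
Lemma 8 and convexity give $D_{s'}(Q_i^0,Q_i^1)\lesssim L\sqrt{B/n}$. Hence $\alpha\gtrsim T\gtrsim n/(\sqrt B\,L^2)$. ∎

### 5.2 A Matching Mechanism

Like GroupRR, our mechanism represents each group by one bit. It combines random signs, as used for triangle counting by Jowhari and Ghodsi (2005) and under local privacy by Chen and Peng (2026), with the majority random access code (Ambainis et al., 2008).

Let $N_i$ be the set of smaller-indexed neighbors of user $i$, truncated to $d$ entries. Put $\theta=\tanh(\varepsilon/4)$. To *report* a value $v\in[-1,1]$, a user sends a random sign with mean $\theta v$.

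The public coins are independent uniform signs $z_l$ and $r_{ij}$. Let $g$ be the least odd integer with $g\ge n/B$. Partition the users into at most $B$ groups of size $g$, padding with dummies whose report is $+1$. Let $\Gamma(j)$ be the group of $j$, and put
$$\mu=2^{1-g}\binom{g-1}{(g-1)/2}\asymp g^{-1/2}.$$

1. **[User $j$]** Compute $y_j=\sum_{l\in N_j}z_l$, and report $y_j/d$. Call the report $b_j$.
2. **[Server]** For each user $i$ and group $\Gamma$, send $m_{i,\Gamma}=\operatorname{sign}\sum_{j\in\Gamma}r_{ij}b_j$ to user $i$.
3. **[User $i$]** Put $\hat b_{ij}=r_{ij}m_{i,\Gamma(j)}$, and report $d^{-2}y_i\sum_{j\in N_i}\hat b_{ij}$. Call the report $c_i$.
4. **[Server]** Output $\frac{d^3}{\theta^2\mu}\sum_ic_i$.

*Proof of Theorem 3(b).* Each value of each report has probability between $(1-\theta)/2$ and $(1+\theta)/2$, whatever the list and the server's messages. The ratio of these bounds is $e^{\varepsilon/2}$, so the two reports together are $\varepsilon$-private. The communication bounds are immediate.

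The correlation between one of $g$ uniform signs and their majority is $\mu$. Hence $\mathbb E[\hat b_{ij}\mid z,b]=\mu b_j$, and the conditional mean of the output given $(z,b)$ is
$$\frac d\theta\sum_iy_i\sum_{j\in N_i}b_j. \tag{6}$$
Its expectation is $\sum_i\sum_{j\in N_i}\mathbb E[y_iy_j]=\sum_i\sum_{j\in N_i}|N_i\cap N_j|$, which is the number of triangles.

Given $(z,b)$, the reports $c_i$ are independent. The conditional variance is therefore $O(n/\mu^2)=O(n^2/B)$. The $i$-th term of (6) is bounded and depends only on the signs and coins of users within distance two of $i$. Thus (6) has variance $O(n)$. Since $B\le n$, Chebyshev's inequality gives error $O(n/\sqrt B)$. ∎

*Proof of Theorem 3(c).* Replace step 2 by $d$ PIR queries per user to the database $(b_j)_j$, padded with dummy queries. User $i$ takes $\hat b_{ij}$ to be the retrieved sign, or $+1$ if the answer is malformed. The analysis above, with $\mu=1$, gives error $O(\sqrt n)$.

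For privacy, fix a user and an efficient adversary that controls everyone else. Consider the experiment in which the user's two reports are replaced by uniform signs. The adversary's real acceptance probability lies between $(1-\theta)^2$ and $(1+\theta)^2$ times its acceptance probability in this experiment. In the experiment, the list affects only the PIR queries, so changing it has a negligible effect. Finally, $(1+\theta)^2/(1-\theta)^2=e^\varepsilon$. ∎

Under the quadratic residuosity assumption, one can take $C(n)=O(n^c)$ for every $c>0$ (Kushilevitz and Ostrovsky, 1997).

## 6 Ideal Hash Functions

We use the theorem of Barak and Mahmoody (2009), which sharpens that of Impagliazzo and Rudich (1989). Suppose two parties make at most $q$ queries to a random oracle and agree on an output with probability $p$. Then an observer of the transcript finds a designated party's output with probability at least $p-\delta$, using $O(q^2/\delta^2)$ queries.

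*Proof of Corollary 4.* Read "size" as "number of oracle queries" throughout. Regard the oracle as part of the public coins, accessible to events only through queries. Lemma 1 then holds unconditionally, by the theorem just stated. Three other points need checking.

- In Lemma 2, each update adds at most $s$ queries to the computation of $g$. A threshold event needs no queries beyond those for $g$.
- In Lemma 4, give each execution an independent oracle by prefixing its queries with an execution number. Treat that oracle as part of the execution's transcript. Fixing failed attempts, or fixing coordinates in Lemma 3, then fixes their oracles too.
- In Lemma 8, the oracle is independent of $X$. We condition on it together with the public coins, and the bound $I(X;Y)\lesssim B$ is unchanged.

All other steps apply as written. ∎

## 7 Conclusion

For a fixed privacy budget and every connected pattern other than a star, counting in bounded-degree graphs with error $O(\sqrt n)$ and download $n^{1/2-\Omega(1)}$ requires key agreement. Ideal hash functions do not suffice. For one-sided triangle protocols with public coins, the best error without key agreement is $n/\sqrt B$ for $B\le n$, up to a factor $\log^2n$.

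Two questions remain open. First, we do not know whether beating error $n/\sqrt B$ implies key agreement for protocols that read each edge at both endpoints. Our proof loses there because it can alter only about $\sqrt n$ lists unnoticed. Second, when the server colludes with all other users, key agreement is necessary and PIR is sufficient for triangles, but the exact assumption is unknown.
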